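\documentclass[preprint,12pt]{elsarticle}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\newcommand{\argmax}{\operatornamewithlimits{argmax}}
\newcommand{\setlim}{\operatornamewithlimits{setlim}}
\newcommand{\esssup}{\operatornamewithlimits{ess\,sup}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}

\begin{document}
\begin{frontmatter}
\title{Risk-averse estimation without regularity, data processing, and the distance from Wallace-Freeman}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Brand characterised the Wallace-Freeman estimator as the only risk-averse
estimator whose loss function obeys four invariance axioms and three
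regularity conditions. We determine how much of this conclusion survives when
the loss is only required to obey the data processing inequality. For $n$
observations from a regular model whose log-likelihood has bounded
derivatives, every such estimator is within $O(1/n)$ of Wallace-Freeman. In an
$M$-parameter exponential family with a bounded statistic, it solves the
posterior mode equation with $M$ pseudo-observations removed. Neither the rate
nor the number $M$ can be improved, even for smooth losses. For multinomial
data, both Maximum Likelihood and Laplace's rule turn out to be risk averse,
and for binomial data we find all attainable penalties.

For one-parameter log-concave exponential families, we find the exact interval
of possible deviations at every sample size, and its limit in closed form. The
interval collapses to the Wallace-Freeman value only for the normal and gamma
families.
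\end{abstract}
\end{frontmatter}

\section{Introduction}

A Bayesian point estimator reduces the posterior density $f(\theta|x)$ of a
parameter $\theta\in\Theta\subseteq\mathbb{R}^M$ to a single value. Brand
\cite{brand2018} proposed to choose the value that is most likely to be almost
exactly right. One fixes a loss function, rewards only those guesses whose
loss falls below a threshold, and lets the threshold tend to zero. The limit
is called a \emph{risk-averse estimator}.

The main result of \cite{brand2018} is that all reasonable losses lead to the
same limit, the Wallace-Freeman estimator (WF) \cite{wf1987},
\[
\hat{\theta}_{\text{WF}}(x)\defeq\argmax_{\theta}\frac{f(\theta|x)}{\sqrt{|I_\theta|}},
\]
where $I_\theta$ is the Fisher information matrix. Two kinds of hypotheses go
into the word ``reasonable''. Four axioms say that the loss ignores the
representation of parameters and of observations, irrelevant alternatives and
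superfluous information. Three regularity conditions say that it is smooth,
that it depends continuously on the problem, and that it is \emph{sensitive},
meaning that its Hessian on the diagonal is not identically zero.

The axioms express principles of inference, whereas the regularity conditions
are analytic. In this paper we ask how far the characterisation can be pushed
without the latter.

With the four axioms alone, nothing survives. We construct a smooth loss that
satisfies all four and estimates the bias of a coin to be $1/2$ whatever the
data. We therefore strengthen invariance to the data processing inequality,
which every $f$-divergence satisfies, and assume no regularity at all. The
estimator is then not unique, but its freedom is small and can be measured.

We measure it by the \emph{offset} of an estimate $\hat\theta$ in the interior
of $\Theta$,
\[
\gamma\defeq\left.\nabla_\theta\log f(\theta|x)\right|_{\theta=\hat\theta}.
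\]
The posterior mode ($f$-MAP) has offset $0$, and WF has offset
$\frac12\nabla\log|I_\theta|$. With $n$ observations and a fixed smooth prior,
the log-posterior has curvature of order $n$, so a constant change in the
offset moves the estimate by order $1/n$.

Our first result is that when the log-likelihood has bounded derivatives, the
offset is bounded by a constant that depends on neither the loss, the prior,
the data nor $n$. In an exponential family with a bounded statistic, convex
support $\mathcal{C}$ and mean $\mu(\theta)$, the bound reads
\[
\gamma\in M\,(\mathcal{C}-\mu(\hat\theta)).
\]
Thus, the most that a loss function can do is to remove $M$
pseudo-observations from the sample. We show that the factor $M$ is optimal,
and that in every such family some smooth loss misses WF by order $1/n$. This
is the order at which WF differs from Maximum Likelihood (ML) in the first
place \cite{makalic2026}.

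For continuous one-parameter exponential families with log-concave densities,
bounded or not, we find the exact interval of possible offsets. It always
contains the closure of the range of
\[
t\mapsto\frac1t-\frac{\mu'(\theta)}{\mu(\theta+t)-\mu(\theta)},
\]
and converges to it as $n$ grows. WF is the point $t=0$. It follows that,
among these families, Brand's conclusion holds without regularity for the
normal and gamma families and for no other.

For multinomial counts with a uniform prior, every risk-averse estimate adds
between $0$ and $1$ to each count. WF adds $1/2$, and we obtain both ML, which
adds $0$, and Laplace's rule, which adds $1$, from smooth losses. In the
binomial example of \cite{brand2018} we determine all attainable penalties.

Earlier derivations of WF by invariance rest on a quadratic structure. Jermyn
\cite{jermyn2005} starts from a Riemannian metric. Brand's later
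axiomatisation \cite{brand2024} still works through the Hessian of the loss,
and shows that without the invariance axioms one obtains the penalised ML
estimators. The uniqueness theorems for Fisher information of Chentsov
\cite{chentsov1982} and of Ay, Jost, L\^e and Schwachh\"ofer \cite{ajls2015}
concern tensor fields. Our losses need not even be continuous, so these results
do not apply. We use instead the comparison of experiments
\cite{blackwell1953}, including Torgersen's idea of comparing experiments
locally through their scores \cite{torgersen1991}. The large-sample part of
Theorem~\ref{T:interval} is a local analogue of the theorem of Mu, Pomatto,
Strack and Tamuz \cite{mpst2021}, that R\'enyi divergences generically decide
Blackwell dominance in large samples, although our proof does not use it. The
normal and gamma families are familiar exceptions from the work of Lindley
\cite{lindley1958} and Ferguson \cite{ferguson1962} on exponential families
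that can be transformed into location families.

\section{Background}

\subsection{Risk-averse estimation}

Throughout, $x=(x_1,\ldots,x_n)$ consists of $n$ independent observations, each
with distribution $R_\theta$ and density (or mass function) $f_\theta$. We
write $P_\theta=R_\theta^{\otimes n}$. The parameter space $\Theta$ is compact
and convex, with a nonempty interior, and the model is defined on an open
convex neighbourhood of it. The $R_\theta$ are distinct, and $f_\theta$ is
positive and continuous in $\theta$. The prior density $\pi$ is positive and
continuous on $\Theta$, and continuously differentiable whenever we
differentiate the posterior.

A \emph{loss function} assigns a number $L(P,Q)\ge0$ to every pair of mutually
absolutely continuous distributions on a Euclidean space, with $L(P,Q)=0$ if
and only if $P=Q$. An \emph{attenuation function} is a continuously
differentiable, nonincreasing $A:[0,\infty)\to[0,1]$ with $A(0)=1$ that
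vanishes beyond some threshold. Following \cite{brand2018}, put
\[
V_k(\theta)\defeq\int_\Theta f(\theta'|x)\,A(kL(P_{\theta'},P_\theta))\,\dd\theta',
\qquad
\hat\theta_{L,A}(x)\defeq\setlim_{k\to\infty}\argmax_{\theta\in\Theta}V_k(\theta),
\]
where the set limit consists of all subsequential limits of maximisers. We
call its elements \emph{risk-averse estimates}.

For this definition to be meaningful, we assume that the integrand is
measurable and that no $V_k$ vanishes identically. The second assumption
excludes losses such as the discrete metric, for which every $\theta$ is
eventually a maximiser.

\subsection{Comparing pairs of distributions}

A pair $(P',Q')$ is a \emph{garbling} of $(P,Q)$ if a single Markov kernel maps
$P$ to $P'$ and $Q$ to $Q'$. For a $Q$-integrable function $g$ and $0<\tau<1$,
define the centred Lorenz curve
\begin{equation}\label{Eq:max}
\Lambda[g,Q](\tau)\defeq\max\left\{\E_Q[(g-\E_Qg)\chi]:0\le\chi\le1,\ \E_Q\chi=\tau\right\}.
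\end{equation}
With $\rho_\tau(y)\defeq y_+-\tau y\ge0$, it has the well-known dual form
\cite{ru2002}
\begin{equation}\label{Eq:min}
\Lambda[g,Q](\tau)=\min_{b\in\mathbb{R}}\E_Q\,\rho_\tau(g-b).
\end{equation}
Indeed, the expectation in \eqref{Eq:max} equals $\E_Q[(g-b)(\chi-\tau)]$,
which is at most $\E_Q\rho_\tau(g-b)$. Equality holds when $b$ is a
$(1-\tau)$-quantile of $g$, and $\chi$ is $1$ where $g>b$ and $0$ where $g<b$.

A random variable $Z'$ is below $Z$ in the \emph{convex order} if
$\E\varphi(Z')\le\E\varphi(Z)$ for every convex $\varphi$. We use the following
classical facts. Inequalities between curves are meant for all $\tau$.
\begin{enumerate}[label=(F\arabic*)]
\item $\Lambda[g',Q']\le\Lambda[g,Q]$ if and only if $g'-\E_{Q'}g'$ under $Q'$
is below $g-\E_Qg$ under $Q$ in the convex order. This order is preserved by
sums of independent variables \cite[Section~3.A]{shaked2007}.
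\item $(P',Q')$ is a garbling of $(P,Q)$ if and only if
$\Lambda[\dd P'/\dd Q',Q']\le\Lambda[\dd P/\dd Q,Q]$ \cite{blackwell1953}.
\end{enumerate}

\begin{lemma}\label{L:lorenz}
The following hold.
\begin{enumerate}[label=(\roman*)]
\item If $Q'\le cQ$ as measures, then $\Lambda[g,Q']\le c\,\Lambda[g,Q]$.
\item $\frac12\E_Q|g-\E_Qg|\le\Lambda[g,Q](\tau)/\min(\tau,1-\tau)\le2\|g\|_\infty$.
\item If $g$ is not almost surely constant, then
\[
\bigl|\Lambda[g+h,Q]-\Lambda[g,Q]\bigr|\le\frac{4\|h\|_\infty}{\E_Q|g-\E_Qg|}\,\Lambda[g,Q].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{Eq:min}, because $\rho_\tau\ge0$. (This is the
device behind the Holley-Stroock perturbation lemma \cite{holley1987}.)

By \eqref{Eq:min} the curve is concave and nonnegative, and by \eqref{Eq:max}
its maximum is $\frac12\E_Q|g-\E_Qg|$. This gives the lower bound in (ii). For
the upper bound, use \eqref{Eq:max} both as it stands and with $\chi$ replaced
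by $\chi-1$ inside the expectation.

Finally, \eqref{Eq:max} is sublinear in $g$, so the left side of (iii) is at
most the larger of $\Lambda[h,Q]$ and $\Lambda[-h,Q]$. Now apply (ii).
\end{proof}

\section{The axiom}\label{S:axiom}

Our only further requirement of a loss function is the following.

\begin{description}[style=unboxed]
\item[\textbf{Axiom: Data Processing Inequality (DPI)}]\ \newline
Whenever $(P',Q')$ is a garbling of $(P,Q)$, we have $L(P',Q')\le L(P,Q)$.
\end{description}

Such a loss satisfies all four axioms of \cite{brand2018}. It sees only two
likelihoods, so it ignores the parametrisation and all other alternatives.
Recoding the observation and appending superfluous information are garblings
that can be undone by garblings, so they leave it unchanged.

We need two tools. The first constrains all estimates under DPI, and the
second computes the estimates for particular losses.

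\begin{defi}
An invertible $M\times M$ matrix $B$ \emph{transfers} $\theta_0$ to $\theta_1$
if for every $\eta\in(0,1)$ there is an $\epsilon>0$ such that
$(P_{\theta_1+\eta Bv},P_{\theta_1})$ is a garbling of $(P_{\theta+v},P_\theta)$
whenever $|v|\le\epsilon$ and $|\theta-\theta_0|\le\epsilon$.
\end{defi}

\begin{lemma}\label{L:transfer}
If $L$ satisfies DPI, then for every $\epsilon>0$,
\begin{equation}\label{Eq:discr}
\inf\{L(P_{\theta'},P_\theta):\theta,\theta'\in\Theta,\ |\theta'-\theta|\ge\epsilon\}>0.
\end{equation}
If, further, $\hat\theta\in\hat\theta_{L,A}(x)$ and $B$ transfers $\hat\theta$
to an interior point $\theta_1$ of $\Theta$, then
\[
|\det B|\,f(\theta_1|x)\le f(\hat\theta|x).
\]
\end{lemma}

\begin{proof}
By Scheff\'e's lemma and compactness, the pairs in \eqref{Eq:discr} have total
variation distance at least some $\delta\in(0,1)$. By Lemma~\ref{L:lorenz}(ii),
the curves of their likelihood ratios lie above $\delta\min(\tau,1-\tau)$. This
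is the curve of the pair of Bernoulli distributions with parameters
$(1+\delta)/2$ and $1/2$. By (F2) and DPI, the loss of that one pair is a
positive lower bound in \eqref{Eq:discr}.

Now let $\theta_k$ maximise $V_k$, with $\theta_k\to\hat\theta$ along a
subsequence, and fix $\eta\in(0,1)$. Take $\epsilon$ as in the definition of
transfer. Reduce it so that $f(\cdot|x)\le f(\hat\theta|x)/\eta$ within
distance $2\epsilon$ of $\hat\theta$, and so that for $|v|\le\epsilon$ the
point $\theta_1+\eta Bv$ lies in $\Theta$ and has posterior density at least
$\eta f(\theta_1|x)$. Put
\[
W_k=\int_{|v|\le\epsilon,\ \theta_k+v\in\Theta}A(kL(P_{\theta_k+v},P_{\theta_k}))\,\dd v.
\]

For large $k$, \eqref{Eq:discr} shows that only these $v$ contribute to
$V_k(\theta_k)$. For the same $v$, DPI gives
$L(P_{\theta_1+\eta Bv},P_{\theta_1})\le L(P_{\theta_k+v},P_{\theta_k})$.
Substituting $\theta'=\theta_1+\eta Bv$ in $V_k(\theta_1)$, we get
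\[
\eta^{M+1}|\det B|\,f(\theta_1|x)\,W_k\le V_k(\theta_1)\le V_k(\theta_k)\le\eta^{-1}f(\hat\theta|x)\,W_k.
\]
Since $V_k(\theta_k)>0$, we may divide by $W_k$. Letting $\eta\to1$ completes
the proof.
\end{proof}

\begin{defi}
For a given model and sample size, $L$ \emph{has weight} $w$ if for every
prior, every $x$ and every $A$, the set $\hat\theta_{L,A}(x)$ is a nonempty
subset of $\argmax_\theta f(\theta|x)w(\theta)$.
\end{defi}

The next lemma extends \cite[Lemma~5]{brand2018} from ellipsoids to star-shaped
sets.

\begin{lemma}\label{L:weight}
Let $L=\Psi\circ L_0$, where $\Psi$ is continuous and strictly increasing,
$\Psi(0)=0$, and $L_0$ is a loss function with $L_0(P_{\theta'},P_\theta)$
continuous on $\Theta\times\Theta$. Suppose that, uniformly in $\theta$,
\[
L_0(P_{\theta+v},P_\theta)=(1+o(1))N_\theta(v)\qquad(v\to0),
\]
where $N_\theta(v)$ is jointly continuous, positively homogeneous of degree one
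in $v$, and positive for $v\ne0$. Then $L$ has weight
$w(\theta)=\vol\{v:N_\theta(v)\le1\}$.
\end{lemma}

\begin{proof}
The functions $A_k(y)=A(k\Psi(y))$ are nonincreasing, and their supports shrink
to $\{0\}$. In polar coordinates we see that $w$ is continuous and that for
$c>0$,
\[
\int_{\mathbb{R}^M}A_k(cN_\theta(v))\,\dd v=c^{-M}w(\theta)Z_k,
\qquad Z_k=M\int_0^\infty A_k(y)y^{M-1}\dd y>0.
\]

Fix $\eta\in(0,1)$. By compactness, for large $k$ only small
$v=\theta'-\theta$ contribute to $V_k(\theta)$, and for these $L_0$ lies
between $\eta N_\theta(v)$ and $N_\theta(v)/\eta$. As $\eta$ is arbitrary,
\[
V_k(\theta)/Z_k\le f(\theta|x)w(\theta)+o(1)
\]
uniformly on $\Theta$, and $V_k(\theta)/Z_k\to f(\theta|x)w(\theta)$ at interior
points. Interior points are dense, so every limit of maximisers of $V_k$
maximises $f(\theta|x)w(\theta)$. Such limits exist because $V_k$ is continuous
and $\Theta$ is compact.
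\end{proof}

\section{The case of bounded scores}

\subsection{Tame problems}

Let $s_\theta=\nabla_\theta\log f_\theta$ be the score of one observation, and
$S_\theta(x)=\sum_is_\theta(x_i)$ that of the sample. We call a problem
\emph{tame} if it meets two conditions.
\begin{enumerate}
\item $\log f_\theta$ is twice continuously differentiable in $\theta$, with
$|s_\theta|\le D_1$ and $\|\nabla_\theta s_\theta\|\le D_2$ for all observations
and all $\theta$ in a neighbourhood of $\Theta$.
\item The Fisher information is positive definite on $\Theta$.
\end{enumerate}
The scores then have mean zero, and
$D_0\defeq\min\{\E_\theta|u\cdot s_\theta|:\theta\in\Theta,\ |u|=1\}$ is
positive.

The main example is a \emph{bounded exponential family},
$f_\theta=e^{\theta\cdot T-\psi(\theta)}f_0$, where the statistic $T$ is bounded
and is not concentrated on a hyperplane. We write $\mathcal{C}$ for the convex
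hull of the support of $T$, and $\mu(\theta)=\nabla\psi(\theta)$ for the mean
of $T$.

\subsection{The main theorem}

\begin{thm}\label{T:main}
Let the problem be tame, let $L$ satisfy DPI, and let
$\hat\theta\in\hat\theta_{L,A}(x)$. Then for all $\theta\in\Theta$,
\begin{equation}\label{Eq:main}
\log f(\theta|x)-\log f(\hat\theta|x)\le M\left(D_1+\frac{4D_2}{D_0}\right)|\theta-\hat\theta|.
\end{equation}

In a bounded exponential family, if $\hat\theta$ is interior to $\Theta$ then
its offset lies in $M(\mathcal{C}-\mu(\hat\theta))$. That is, for some
$\xi\in\mathcal{C}$,
\[
\sum_{i=1}^nT(x_i)-M\xi+\nabla\log\pi(\hat\theta)=(n-M)\,\mu(\hat\theta).
\]
\end{thm}

The bounds do not depend on $n$ because a transfer can be verified on a single
observation.

\begin{lemma}\label{L:single}
In a tame problem, let $\theta_0,\theta_1\in\Theta$, and let $B$ be an
invertible matrix with
\[
\Lambda[(Bv)\cdot s_{\theta_1},R_{\theta_1}]\le\Lambda[v\cdot s_{\theta_0},R_{\theta_0}]
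\qquad\text{for all }v\in\mathbb{R}^M.
\]
Then $B$ transfers $\theta_0$ to $\theta_1$, for every sample size.
\end{lemma}

\begin{proof}
By (F1), the hypothesis passes to the whole sample:
\begin{equation}\label{Eq:sum}
\Lambda[(Bv)\cdot S_{\theta_1},P_{\theta_1}]\le\Lambda[v\cdot S_{\theta_0},P_{\theta_0}].
\end{equation}

Let $0<|v|\le\epsilon$ and $|\theta-\theta_0|\le\epsilon$. In what follows,
constants may depend on $n$ and $B$. By Taylor's theorem, in the supremum norm,
\[
\frac{\dd P_{\theta+v}}{\dd P_\theta}=1+v\cdot S_{\theta_0}+O(\epsilon|v|),
\qquad
\frac{\dd P_\theta}{\dd P_{\theta_0}}=1+O(\epsilon).
\]
Also, $\E_{\theta_0}|v\cdot S_{\theta_0}|\ge D_0|v|$, by Jensen's inequality.
Parts (i) and (iii) of Lemma~\ref{L:lorenz} therefore give, uniformly in $\tau$,
\[
\Lambda[\dd P_{\theta+v}/\dd P_\theta,P_\theta]=(1+O(\epsilon))\,\Lambda[v\cdot S_{\theta_0},P_{\theta_0}].
\]
In the same way,
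\[
\Lambda[\dd P_{\theta_1+\eta Bv}/\dd P_{\theta_1},P_{\theta_1}]=(\eta+O(\epsilon))\,\Lambda[(Bv)\cdot S_{\theta_1},P_{\theta_1}].
\]
Because $\eta<1$, \eqref{Eq:sum} places the second curve below the first once
$\epsilon$ is small. The claim follows from (F2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
By continuity we may take $\theta$ interior. Put $\Delta=|\theta-\hat\theta|$.
We have $R_\theta\le e^{D_1\Delta}R_{\hat\theta}$ and
$|s_\theta-s_{\hat\theta}|\le D_2\Delta$, so by Lemma~\ref{L:lorenz},
\begin{equation}\label{Eq:dilate}
\Lambda[v\cdot s_\theta,R_\theta]\le c\,\Lambda[v\cdot s_{\hat\theta},R_{\hat\theta}]
\end{equation}
for all $v$, with $c=e^{D_1\Delta}(1+4D_2\Delta/D_0)$. By Lemma~\ref{L:single},
the scalar matrix $1/c$ transfers $\hat\theta$ to $\theta$.
Lemma~\ref{L:transfer} now gives $f(\theta|x)\le c^Mf(\hat\theta|x)$, which
implies \eqref{Eq:main}.

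In an exponential family, $s_\theta=T-\mu(\theta)$ differs from
$s_{\hat\theta}$ by a constant, which $\Lambda$ ignores. Hence
\eqref{Eq:dilate} holds with $c=\esssup\,\dd R_\theta/\dd R_{\hat\theta}$, and
\[
\log f(\theta|x)-\log f(\hat\theta|x)\le M\left(\max_{\xi\in\mathcal{C}}\,(\theta-\hat\theta)\cdot\xi-\psi(\theta)+\psi(\hat\theta)\right).
\]
Letting $\theta$ approach $\hat\theta$ from direction $u$, we obtain
$u\cdot\gamma\le M\max_{\xi\in\mathcal{C}}u\cdot(\xi-\mu(\hat\theta))$. This
holds for every $u$, and $\mathcal{C}$ is compact and convex, so
$\gamma\in M(\mathcal{C}-\mu(\hat\theta))$.
\end{proof}

\begin{cor}\label{C:rate}
Fix a tame model and a twice continuously differentiable prior, and draw the
data from an interior parameter $\theta^*$. There is a constant $C$ such that,
with probability tending to $1$, all risk-averse estimates over all losses
satisfying DPI are within $C/n$ of every WF estimate.
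\end{cor}

\begin{proof}
The function $\log|I_\theta|$ is Lipschitz, uniformly in $n$. So WF estimates,
like risk-averse ones, satisfy \eqref{Eq:main} with some constant $C_1$
independent of $n$. Any $\hat\theta$ satisfying this inequality maximises the
log-likelihood up to a bounded error. By the uniform law of large numbers, with
probability tending to $1$ all such points lie in a small ball about
$\theta^*$, on which the Hessian of $-\log f(\theta|x)$ is at least $cn$ for
some $c>0$. If $\theta_{\text{m}}$ is the posterior mode, then
\[
\tfrac12cn|\hat\theta-\theta_{\text{m}}|^2\le\log f(\theta_{\text{m}}|x)-\log f(\hat\theta|x)\le C_1|\hat\theta-\theta_{\text{m}}|,
\]
so all of them are within $2C_1/(cn)$ of $\theta_{\text{m}}$.
\end{proof}

\subsection{Sharpness}\label{S:sharp}

Let $F(y)=\int_0^ye^{-1/u}\dd u$ for $y>0$, and $F(y)=0$ otherwise. This
function is convex and infinitely differentiable, it maps $[0,\infty)$
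bijectively onto itself, and $\log F(y)\sim-1/y$ as $y\downarrow0$. With
$r=\dd P/\dd Q$, define
\begin{gather*}
L_+(P,Q)\defeq\E_QF(r-1),\qquad L_-(P,Q)\defeq\E_QF(1-r),\\
L_{\text{osc}}(P,Q)\defeq\iint F(r(x)-r(x'))\,\dd Q(x)\,\dd Q(x').
\end{gather*}
Each is finite, vanishes only when $P=Q$, and satisfies DPI by (F1) and (F2).
The first two are $f$-divergences.

\begin{lemma}\label{L:flat}
In a tame problem, let $h_\theta(v)=\esssup\,v\cdot S_\theta$. The losses $L_+$,
$L_-$ and $L_{\text{osc}}$ satisfy the hypotheses of Lemma~\ref{L:weight} with
$\Psi=F$, and with $N_\theta(v)$ equal to $h_\theta(v)$, $h_\theta(-v)$ and
$h_\theta(v)+h_\theta(-v)$, respectively.
\end{lemma}

\begin{proof}
The losses are continuous on $\Theta\times\Theta$ by dominated convergence. The
function $h_\theta(v)$ is positive for $v\ne0$, and is continuous because
$v\cdot S_\theta$ is continuous in the supremum norm.

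Fix $\eta\in(0,1)$. The probability
$P_\theta(v\cdot S_\theta>\eta h_\theta(v))$ is positive and lower
semicontinuous on $\Theta\times\{|v|=1\}$, so it is at least some $\delta>0$.
Since $r-1=v\cdot S_\theta+O(|v|^2)$ uniformly,
\[
\delta\,F\bigl(\eta h_\theta(v)-O(|v|^2)\bigr)\le L_+(P_{\theta+v},P_\theta)\le F\bigl(h_\theta(v)+O(|v|^2)\bigr).
\]
For small $v$ the left side exceeds $F(\eta^2h_\theta(v))$, because
$\log F(y)\sim-1/y$. Hence $F^{-1}(L_+)=(1+o(1))h_\theta(v)$, uniformly in
$\theta$. For the other two losses, replace $S_\theta(x)$ by $-S_\theta(x)$ and
by $S_\theta(x)-S_\theta(x')$.
\end{proof}

\begin{thm}\label{T:sharp}
In every bounded exponential family and for every $n$, the loss
$L_{\text{osc}}$ has constant weight, and so yields $f$-MAP in the natural
parametrisation. The loss $L_+$ has weight
\[
w(\theta)=\vol\{v:v\cdot(\xi-\mu(\theta))\le1\text{ for all }\xi\in\mathcal{C}\}.
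\]

Consequently, the rate $1/n$ in Corollary~\ref{C:rate} is attained in every such
family, for almost every $\theta^*$. Moreover, for no $M$ and no $n$ can the set
$M(\mathcal{C}-\mu(\hat\theta))$ in Theorem~\ref{T:main} be replaced by
$M'(\mathcal{C}-\mu(\hat\theta))$ with $0\le M'<M$.
\end{thm}

\begin{proof}
Here $h_\theta(v)=n\max_{\xi\in\mathcal{C}}v\cdot(\xi-\mu(\theta))$, and
$h_\theta(v)+h_\theta(-v)$ does not depend on $\theta$. Both weights follow from
Lemmas~\ref{L:weight} and~\ref{L:flat}, as constant factors are immaterial.

The function $|I_\theta|$ is positive and analytic on $\mathbb{R}^M$. It is not
constant, being proportional to the Jacobian of the bounded injective map
$\mu$. So the WF offset $\frac12\nabla\log|I_\theta|$, which does not depend on
$n$, is nonzero almost everywhere. The $f$-MAP offset is zero, and the Hessian
of the log-posterior is $O(n)$. For almost every $\theta^*$ there is therefore a
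$c>0$ such that the two estimates are at least $c/n$ apart, with probability
tending to $1$.

For the last claim take $\mathcal{C}=[0,1]^M$. The set defining $w$ is then the
convex hull of the points $e_i/(1-\mu_i)$ and $-e_i/\mu_i$, where the $e_i$ are
the standard basis vectors. Thus $1/w=M!\prod_i\mu_i(1-\mu_i)$. Let $0$ be
interior to $\Theta$, fix $x$, and choose the prior so that
$f(\theta|x)w(\theta)\propto e^{-|\theta|^2}$. The estimate over $L_+$ is $0$,
and the first coordinate of its offset is
\[
\gamma_1=-\frac{\partial\log w}{\partial\theta_1}(0)=\sum_{i=1}^M\frac{1-2\mu_i}{\mu_i(1-\mu_i)}\operatorname{Cov}(T_i,T_1).
\]

Choose $p>0$ with $M(1-2p)>M'$. Let the distribution of $T$ at $\theta=0$
approach, while keeping its convex support, the one with mass $p$ at
$(1,\ldots,1)$ and mass $1-p$ at the origin. Then $\gamma_1\to M(1-2p)$,
whereas no point of $M'(\mathcal{C}-\mu)$ has a first coordinate above $M'$.
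\end{proof}

Theorem~\ref{T:sharp} concerns the worst family. In a given family the possible
offsets may fill only part of $M(\mathcal{C}-\mu)$. We do not determine them
exactly for $M\ge2$, but we now do so for a large class with $M=1$.

\section{The one-parameter continuous case}

\subsection{Log-concave families}

A \emph{log-concave family} is an exponential family
$f_\theta(y)=e^{\theta y-\psi(\theta)}f_0(y)$ of log-concave densities on
$\mathbb{R}$. Its support may be unbounded. Let $\mu(\theta)$ and
$\sigma^2(\theta)$ be its mean and variance, and let $\Omega$ be the interval on
which $\psi$ is finite.

The interval $\Omega$ is open, since at a finite endpoint $e^{\theta y}f_0(y)$
is monotone and does not decay along an unbounded support. Hence $\mu$ maps
$\Omega$ onto the interior of the support \cite[Theorem~3.6]{brown1986}. We also
use the facts that convolutions and tail integrals of log-concave functions are
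log-concave \cite{saumard2014}, and that a mode of a unimodal distribution is
within $\sqrt3$ standard deviations of its mean \cite{johnson1951}.

For $\theta\in\Omega$, let $\Gamma_n(\theta)$ be the closure of the set of
offsets with which $\theta$ can occur as a risk-averse estimate from $n$
observations. Here we range over all losses satisfying DPI, all attenuation
functions, priors and samples, and all $\Theta\subset\Omega$ having $\theta$ in
their interior. Let $J(\theta)$ be the closure of the set of values
\[
\lambda(\theta,t)\defeq\frac1t-\frac{\sigma^2(\theta)}{\mu(\theta+t)-\mu(\theta)},
\qquad\theta+t\in\Omega.
\]
At $t=0$ we take the limit, $\sigma'(\theta)/\sigma(\theta)$, which is the WF
offset. Lastly, put $\Sigma=\sum_ix_i$ and
$\Lambda_\theta=\Lambda[\Sigma,P_\theta]$.

\subsection{The interval of offsets}

\begin{thm}\label{T:interval}
In a log-concave family, the following hold for every $\theta\in\Omega$.
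\begin{enumerate}[label=(\roman*)]
\item $\Gamma_n(\theta)$ is a compact interval, equal to the closure of
$\{\partial_\theta\log\Lambda_\theta(\tau):0<\tau<1\}$.
\item $J(\theta)\subseteq\Gamma_n(\theta)\subseteq\Gamma_1(\theta)$ for all $n$,
and the endpoints of $\Gamma_n(\theta)$ converge to those of $J(\theta)$ as
$n\to\infty$.
\item If, up to an affine change of the observation, the family is normal with
known variance or gamma with known shape, then
$\hat\theta_{L,A}(x)\subseteq\hat\theta_{\text{WF}}(x)$ for every $L$ satisfying
DPI. In every other case $J(\theta)$ has positive length.
\end{enumerate}
\end{thm}

The proof takes three lemmas. Fix $\theta$, and let $Y=x_1-\mu(\theta)$ under
$R_\theta$. Define
\[
\alpha(z)=\E[Y(Y-z)_+]-\sigma^2\Pb(Y>z),\qquad\beta(z)=\E[Y\mathbf{1}_{Y>z}].
\]
Both functions vanish outside the support of $Y$. In its interior $\beta$ is
positive, and there we put $q=\alpha/\beta$. Replacing $Y$ by $-Y$ turns
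$\beta(z)$ into $\beta(-z)$ and $q(z)$ into $-q(-z)$. For $\theta+t\in\Omega$,
let $\nu^t$ be the probability measure with density proportional to
$\beta(z)e^{tz}$.

The distributions of $\Sigma$ form a log-concave family too, with the same
$\Omega$. We denote its corresponding functions by $\alpha_n$, $\beta_n$ and
$q_n$. The \emph{compactified support} is the closure of the support in
$[-\infty,\infty]$.

\begin{lemma}\label{L:slope}
As a function of $(\theta,y)$, the quantity $q(y-\mu(\theta))$ extends
continuously to the product of $\Omega$ and the compactified support. Moreover,
\begin{equation}\label{Eq:average}
\int q\,\dd\nu^t=\lambda(\theta,t),
\end{equation}
and if $a$ is the $(1-\tau)$-quantile of $\Sigma-n\mu(\theta)$, then
\begin{equation}\label{Eq:slope}
\partial_\theta\log\Lambda_\theta(\tau)=q_n(a).
\end{equation}
\end{lemma}

\begin{proof}
Continuity is clear in the interior, and by reflection it suffices to treat the
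upper end $b\le\infty$ of the support of $x_1$. For $z\ge0$,
\[
q(z)=\int_0^\infty\frac{\beta(z+u)}{\beta(z)}\,\dd u-\frac{\sigma^2}{\E[Y\mid Y>z]}.
\]
The subtracted term decreases to $\sigma^2/(b-\mu)$.

On $[0,\infty)$, $\beta$ is a tail integral of a log-concave function, hence
log-concave, so the first term is nonincreasing as well. Its limit is $1/t_+$,
where $t_+=\sup\Omega-\theta$. If $b<\infty$, this is because $t_+=\infty$ and
the term is at most $b-\mu-z$. If $b=\infty$, note that for $t>0$ the integral
$\int_0^\infty\beta(z)e^{tz}\dd z=\E[Y_+(e^{tY}-1)]/t$ is finite exactly when
$t<t_+$, so that $-(\log\beta)'$ increases to $t_+$.

Both limits are continuous in $\theta$. By Dini's theorem, both terms therefore
converge locally uniformly in $\theta$ as $y\uparrow b$, which gives the
continuous extension.

For $t>0$, Fubini's theorem gives
\[
\int\beta(z)e^{tz}\dd z=\frac{\E[Ye^{tY}]}{t},\qquad
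\int\alpha(z)e^{tz}\dd z=\frac{\E[Ye^{tY}]}{t^2}-\frac{\sigma^2\E[e^{tY}]}{t}.
\]
Since $\E[Ye^{tY}]/\E[e^{tY}]=\mu(\theta+t)-\mu(\theta)$, this proves
\eqref{Eq:average}. The case $t<0$ follows by reflection, and $t=0$ by
continuity.

Finally, the minimiser in
$\Lambda_\theta(\tau)=\min_y\E_\theta\rho_\tau(\Sigma-y)$ is unique and
continuous in $\theta$. Writing $Z=\Sigma-n\mu(\theta)$, the envelope theorem
gives
\[
\partial_\theta\Lambda_\theta(\tau)=\E[Z\rho_\tau(Z-a)]=\E[Z(Z-a)_+]-\tau n\sigma^2=\alpha_n(a).
\]
By \eqref{Eq:max}, $\Lambda_\theta(\tau)=\beta_n(a)$, and \eqref{Eq:slope}
follows.
\end{proof}

The scores may now be unbounded, so Lemma~\ref{L:single} is not available. We
replace it by a comparison of the power functions of one-sided tests, in the
spirit of Lehmann \cite{lehmann1988}.

\begin{lemma}\label{L:flow}
In a log-concave family, if $\Lambda_{\theta_1}\le c\,\Lambda_{\theta_0}$, then
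$1/c$ transfers $\theta_0$ to $\theta_1$.
\end{lemma}

\begin{proof}
Let $U(\theta,y)=P_\theta(\Sigma>y)$, for $y$ interior to the support of
$\Sigma$. By \eqref{Eq:max},
\begin{equation}\label{Eq:ode}
\partial_\theta U=\operatorname{Cov}_\theta(\Sigma,\mathbf{1}_{\Sigma>y})=\Lambda_\theta(U).
\end{equation}
The ratio $r=\dd P_{\theta+v}/\dd P_\theta$ is monotone in $\Sigma$. So if $y$
is chosen with $U(\theta,y)=\tau$, then
\begin{equation}\label{Eq:power}
|U(\theta+v,y)-\tau|=
\begin{cases}
\Lambda[r,P_\theta](\tau)&\text{if }v\ge0,\\
\Lambda[r,P_\theta](1-\tau)&\text{if }v\le0.
\end{cases}
\end{equation}

Let $H(u)=\int_{1/2}^u\dd\tau/\Lambda_{\theta_0}(\tau)$, a strictly increasing
function on $(0,1)$. By \eqref{Eq:ode},
$\partial_\theta H(U)=\Lambda_\theta(U)/\Lambda_{\theta_0}(U)$. By
Lemma~\ref{L:slope}, applied to the family of $\Sigma$, the function
$\log\Lambda_\theta(\tau)$ is locally Lipschitz in $\theta$, uniformly in
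$\tau$. Given $\eta\in(0,1)$, the derivative $\partial_\theta H(U)$ is therefore
at least $\sqrt\eta$ near $\theta_0$ and at most $c/\sqrt\eta$ near $\theta_1$,
for all $y$.

Start from any value $U=\tau$. A small step $v$ from a parameter near $\theta_0$
moves $H(U)$ by at least $\sqrt\eta\,|v|$. The step $\eta v/c$ from $\theta_1$
moves it in the same direction by at most $\sqrt\eta\,|v|$. The second step thus
moves $U$ no further than the first, and \eqref{Eq:power} and (F2) give the
required garbling.
\end{proof}

\begin{lemma}\label{L:limit}
Fix $\theta$. Every value of $q_n$ is an average of values of $q$. For any
points $a_n$ interior to the supports of $\Sigma-n\mu(\theta)$, all limit points
of $q_n(a_n)$ as $n\to\infty$ lie in $J(\theta)$.
\end{lemma}

\begin{proof}
Let $n\ge2$, and let $Y'$ be the sum of $n-1$ independent copies of $Y$, with
density $\phi_n$. By symmetry among the observations,
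$\alpha_n(a)=n\E\,\alpha(a-Y')$ and $\beta_n(a)=n\E\,\beta(a-Y')$. Hence
\[
q_n(a_n)=\int q\,\dd\nu_n,
\]
where $\nu_n$ is the probability measure with density proportional to
$\beta(z)\phi_n(a_n-z)$. This proves the first claim.

Pass to a subsequence along which $a_n/n\to y$, and $\nu_n\to\nu$ weakly, in the
compactified support of $Y$. By Lemma~\ref{L:slope},
$q_n(a_n)\to\int q\,\dd\nu$. It remains to identify $\nu$.

Write $m(t)=\mu(\theta+t)-\mu(\theta)$, and suppose $m(t)<y$. The function
$\phi_n(u)e^{tu}$ is proportional to a log-concave density with mean $(n-1)m(t)$
and variance $O(n)$. Its mode is within $O(\sqrt n)$ of that mean, and beyond
the mode it is nonincreasing. So for any fixed $z_0$ and all large $n$, the
function $\phi_n(a_n-z)e^{-tz}$ is nondecreasing on $z\le z_0$. This function is
proportional to $\dd\nu_n/\dd\nu^t$, and so, for large $z_0$ and $z\le z_0$,
\[
\nu_n((-\infty,z])\le\frac{\nu^t((-\infty,z])}{\nu^t((-\infty,z_0])}.
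\]
Letting first $n$ and then $z_0$ tend to infinity shows that $\nu$ is
stochastically at least $\nu^t$. Symmetrically, $\nu$ is stochastically at most
$\nu^t$ whenever $m(t)>y$.

If $y$ is interior to the support, then $y=m(t_0)$ for some $t_0$. As $\nu^t$ is
continuous in $t$, we get $\nu=\nu^{t_0}$, and the limit is
$\lambda(\theta,t_0)$ by \eqref{Eq:average}.

If $y$ is the upper end, then $\nu$ is stochastically at least every $\nu^t$. As
$t\uparrow t_+$, these measures converge to the point mass at the upper end.
This is clear if $t_+=\infty$. If $t_+<\infty$, it holds because
$\int\beta(z)e^{tz}\dd z$ diverges, while its part over any half-line
$(-\infty,z_0]$ stays bounded. So $\nu$ is that point mass, and
$\int q\,\dd\nu=\lim_{t\uparrow t_+}\lambda(\theta,t)\in J(\theta)$. The lower
end is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:interval}]
Let $\underline{q}(\theta)$ and $\overline{q}(\theta)$ be the infimum and the
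supremum of $\partial_\theta\log\Lambda_\theta(\tau)$ over $\tau$. By
Lemma~\ref{L:slope} they are finite and continuous in $\theta$, and all values
strictly between them are taken.

Let $\hat\theta$ be an interior risk-averse estimate. For interior
$\theta_1>\hat\theta$, Lemmas~\ref{L:flow} and~\ref{L:transfer} give
\[
\log\frac{f(\theta_1|x)}{f(\hat\theta|x)}\le\sup_\tau\log\frac{\Lambda_{\theta_1}(\tau)}{\Lambda_{\hat\theta}(\tau)}\le\int_{\hat\theta}^{\theta_1}\overline{q}(\theta)\,\dd\theta.
\]
Hence $\gamma\le\overline{q}(\hat\theta)$, and in the same way
$\gamma\ge\underline{q}(\hat\theta)$.

Conversely, fix $\hat\theta$ and $\tau$. Let $L^{\max}(P,Q)$ and $L^{\min}(P,Q)$
be the larger and the smaller of the values of $\Lambda[\dd P/\dd Q,Q]$ at
$\tau$ and at $1-\tau$. These are loss functions by Lemma~\ref{L:lorenz}(ii),
and satisfy DPI by (F2). By \eqref{Eq:ode} and \eqref{Eq:power},
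Lemma~\ref{L:weight} applies to them, with $N_\theta(v)$ equal to $|v|$ times,
respectively, the larger and the smaller of $\Lambda_\theta(\tau)$ and
$\Lambda_\theta(1-\tau)$.

Take the prior proportional to $\Lambda_\theta(\tau)$, and a sample with
$\Sigma=n\mu(\hat\theta)$, so that $\hat\theta$ uniquely maximises the
likelihood. If $\Lambda_{\hat\theta}(\tau)\ge\Lambda_{\hat\theta}(1-\tau)$, use
$L^{\max}$, for which $\pi w$ is also maximal at $\hat\theta$. Otherwise use
$L^{\min}$, for which $\pi w$ is constant on a small enough $\Theta$ around
$\hat\theta$. In both cases the estimate is $\hat\theta$, and its offset is
$\partial_\theta\log\Lambda_\theta(\tau)$ at $\hat\theta$. This proves (i).

Passing from $x_1$ to $\Sigma$ multiplies both $\mu$ and $\sigma^2$ by $n$, and
so leaves $\lambda$ unchanged. By \eqref{Eq:average}, each $\lambda(\theta,t)$
is therefore an average of values of $q_n$. This gives
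$J(\theta)\subseteq\Gamma_n(\theta)$, and the rest of (ii) is
Lemma~\ref{L:limit}.

In the normal and gamma families, the distribution of
$(\Sigma-n\mu(\theta))/\sigma(\theta)$ does not depend on $\theta$, so neither
does $\Lambda_\theta/\sigma(\theta)$. Lemmas~\ref{L:flow} and~\ref{L:transfer}
give $f(\theta|x)/\sigma(\theta)\le f(\hat\theta|x)/\sigma(\hat\theta)$ for every
risk-averse estimate $\hat\theta$ and every interior $\theta$, hence for all
$\theta\in\Theta$. So $\hat\theta$ is a WF estimate.

Finally, if $J(\theta)$ is a single point $\ell$, then the cumulant generating
function of $Y$ has derivative $\sigma^2t/(1-\ell t)$ near $0$. For $\ell=0$,
this makes $Y$ normal. Otherwise, it makes $Y$ equal in distribution to $\ell$
times a centred gamma variable of shape $\sigma^2/\ell^2$ and scale $1$. This
proves (iii).
\end{proof}

As an example, take the truncated exponential distributions on $[0,1]$ at
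$\theta=0$. Here $q(z)=-z/3$ on $[-1/2,1/2]$, and $\lambda(0,t)\to\mp1/6$ as
$t\to\pm\infty$. Hence $\Gamma_n(0)=[-1/6,1/6]$ for every $n$, while the WF
offset is $0$. Note that, unlike in Section~\ref{S:sharp}, the loss used to
produce a given offset may depend on $n$.

\section{Parameter estimation based on counts}

Now let each observation take one of the values $0,\ldots,M$, with probabilities
$p=(p_0,\ldots,p_M)$, and let $n_j$ count the occurrences of $j$. We use
$(p_1,\ldots,p_M)$ as the parameter and take $\Theta$ inside the open simplex,
so the problem is tame.

\begin{thm}\label{T:multinomial}
If $L$ satisfies DPI, then every interior risk-averse estimate $\hat p$ is a
stationary point of $f(p|x)\prod_jp_j^{a_j}$ for some
$a_0,\ldots,a_M\in[0,1]$. Under the uniform prior, this means
\[
\hat p_j=\frac{n_j+a_j}{n+\sum_ia_i}.
\]

For every $n$, the loss $L_+$ has weight $1$ and the loss $L_{\text{osc}}$ has
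weight $\prod_jp_j$. Under the uniform prior they yield, respectively, the ML
estimate $n_j/n$ and Laplace's estimate $(n_j+1)/(n+M+1)$, whenever these lie in
$\Theta$.
\end{thm}

\begin{proof}
Let $\hat p$ be any risk-averse estimate, and let $p'=\hat p+\delta(e_i-e_j)$ be
interior to $\Theta$, where $i\ne j$ and $\delta>0$. Consider the Markov kernel
that turns outcome $j$ into outcome $i$ with probability $\delta/\hat p_j$ and
otherwise changes nothing. It maps $\hat p$ to $p'$. On the tangent space of
vectors $v$ with $\sum_lv_l=0$, it acts as a linear map $B$ of determinant
$1-\delta/\hat p_j$.

The score in direction $v$ at $\hat p$ is $l\mapsto v_l/\hat p_l$. The score in
direction $Bv$ at $p'$ is its conditional expectation given the output of the
kernel, and so lies below it in the convex order. By (F1) and
Lemmas~\ref{L:single} and~\ref{L:transfer},
\begin{equation}\label{Eq:edge}
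(1-\delta/\hat p_j)\,f(p'|x)\le f(\hat p|x).
\end{equation}

If $\hat p$ is interior, represent the differential of $\log f(\cdot|x)$ there
by a vector $g\in\mathbb{R}^{M+1}$. Letting $\delta\to0$ in \eqref{Eq:edge}
gives $g_i-g_j\le1/\hat p_j$. So $a_j=\hat p_j(\max_ig_i-g_j)$ lies in $[0,1]$.
Also, $g_j+a_j/\hat p_j$ does not depend on $j$, which is the claimed
stationarity.

For the two losses we use Lemmas~\ref{L:weight} and~\ref{L:flat}, with
$h_p(v)=n\max_jv_j/p_j$. The set $\{v:\max_jv_j/p_j\le1\}$ consists of the
vectors $p-u$ with $u$ in the simplex, so its volume does not depend on $p$. The
set $\{v:\max_jv_j/p_j-\min_jv_j/p_j\le1\}$ becomes a fixed set under the linear
map $v\mapsto(v_j/p_j-v_0/p_0)_{j=1}^M$. This map has determinant
$1/\prod_{j=0}^Mp_j$, so the volume of the set is proportional to
$\prod_{j=0}^Mp_j$.
\end{proof}

WF corresponds to $a_j=1/2$ for all $j$. The interval $[0,1]$ around this value
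cannot be shortened. If $n_j=1$ and $n\to\infty$, any representation of the ML
estimate in the above form has $a_j\to0$, and any representation of Laplace's
estimate has $a_j\to1$.

For $M=1$ we can list all weights. We use the example of \cite{brand2018}, that
of $n$ Bernoulli trials with success probability $p\in\Theta=[\epsilon,1/2]$.
There it is shown that, without the axiom on superfluous information, every
smooth positive weight can occur, whereas the full set of hypotheses leaves only
$\sqrt{p(1-p)}$.

\begin{thm}\label{T:binomial}
For a positive continuous function $w$ on $[\epsilon,1/2]$, the following are
equivalent.
\begin{enumerate}[label=(\roman*)]
\item For some $n$, some loss satisfying DPI has weight $w$.
\item A single loss satisfying DPI has weight $w$ for every $n$.
\item $w(p)/p$ is nonincreasing and $w(p)/(1-p)$ is nondecreasing.
\end{enumerate}
\end{thm}

\begin{proof}
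Clearly (ii) implies (i). Assume (i), and fix $\hat p$, $x$ and $\eta>0$. Choose
the prior so that $f(p|x)w(p)\propto e^{-\eta(p-\hat p)^2}$. The estimate is then
$\hat p$. Applying \eqref{Eq:edge} and letting $\eta\to0$, we get
\[
w(p')\ge w(\hat p)\min\left(\frac{p'}{\hat p},\frac{1-p'}{1-\hat p}\right)
\]
for interior $p'$, and by continuity for all $p'$. This is (iii).

Assume (iii). Extend $w$ as a constant to $(0,\epsilon]$, and then to $(0,1)$ by
$w(1-p)=w(p)$. Both monotonicity properties persist. For $a,b>0$, write
$u=b/(a+b)$ and define
\[
G(a,b)=a\,\frac{u}{w(u)}=b\,\frac{1-u}{w(u)}.
\]
The first form shows that $G$ is nondecreasing in $b$, and the second that it is
nondecreasing in $a$. It is also positive, homogeneous of degree one and
continuous, including at $G(0,0)\defeq0$. Hence
\[
L=G\left(F^{-1}(L_+),F^{-1}(L_-)\right)
\]
is a loss function satisfying DPI.

For $v>0$ we have $h_p(v)=nv/p$ and $h_p(-v)=nv/(1-p)$, so
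$G(h_p(v),h_p(-v))=nv/w(p)$. For $v<0$ the arguments are exchanged, and the
value is $n|v|/w(1-p)=n|v|/w(p)$. By Lemma~\ref{L:flat} and the monotonicity and
homogeneity of $G$, Lemma~\ref{L:weight} applies with $N_p(v)=n|v|/w(p)$. The
resulting weight is $2w/n$, which proves (ii).
\end{proof}

\section{Feasibility and necessity}

\subsection{Feasibility}

Squared Hellinger distance satisfies DPI. On tame problems,
Lemma~\ref{L:weight} applies to it with $\Psi(y)=y^2$ and
$N_\theta(v)=\sqrt{v^TI_\theta v/8}$, and yields WF. Thus WF is one of the
estimators that our theorems describe.

The losses of Section~\ref{S:sharp} are hardly less regular. Since $F$ is
infinitely differentiable, they have as many continuous derivatives in the
parameters as $\log f_\theta$ has bounded continuous ones. This is the sense in
which we call a loss smooth. (A domination condition of some kind is needed to
differentiate any loss defined by an integral, Hellinger distance included.)

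They are also problem-continuous in the sense of \cite{brand2018}, that is,
continuous under convergence in measure of the densities $p$ and $q$ of $P$ and
$Q$. Indeed, such convergence holds in $L^1$ by Scheff\'e's lemma, and the three
integrands are dominated by $p(x)$, $q(x)$ and $p(x)q(x')$, respectively. What
they lack is sensitivity.

\subsection{Necessity of DPI}

We show that the four invariance axioms cannot replace DPI in
Theorem~\ref{T:main}, even for smooth, problem-continuous losses. With
$r=\dd P/\dd Q$, put
\[
m_j=\int\left(\frac{r-1}{r+1}\right)^j\dd\frac{P+Q}{2},\qquad
\Phi=1+\frac{m_2^3}{m_2^3+m_3^2},\qquad
L(P,Q)=\exp\left(-m_2^{-\Phi}\right),
\]
and $L=0$ when $m_2=0$. This loss depends only on the distribution of $r$ under
$Q$, so it satisfies all four axioms. Each derivative of $L$ in $(m_2,m_3)$ is
bounded by a multiple of $e^{-1/m_2}$ times a power of $1/m_2$. So $L$ inherits
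smoothness and problem-continuity from $m_2$ and $m_3$, and it satisfies
\eqref{Eq:discr} by compactness.

Consider $n$ Bernoulli trials with $\Theta=[1/4,3/4]$. For the pair
$(P_{p+v},P_p)$, as $v\to0$ and uniformly in $p$,
\[
m_2\sim\frac{nv^2}{4p(1-p)},\qquad\frac{m_3^2}{m_2^3}\to\frac{(1-2p)^2}{np(1-p)}.
\]
Hence $\Phi$ tends to a continuous function $\Phi_p$, which has its unique
maximum at $p=1/2$.

The gain $A(kL)$ is at least $1/2$ when $kL$ is below one constant, and zero
when $kL$ is above another. Therefore
\[
V_k(p)=(\log k)^{-1/(2\Phi_p)+o(1)},
\]
uniformly in $p$. The risk-averse estimate is $1/2$ for every sample size, every
sample and every prior.

\subsection{Necessity of bounded derivatives}

Nor can the boundedness condition be dropped from Corollary~\ref{C:rate}. Let
the observations be normal with mean $\theta$ and variance $1+\theta^2$, where
$\Theta=[-1,1]$, and let $L$ be the $f$-divergence $L_++L_-=\E_QF(|r-1|)$. For
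fixed $n$, the likelihood ratio of $(P_{\theta+v},P_\theta)$ satisfies
\[
\log r=vS_\theta(x)+O\bigl(v^2(1+|x|^2)\bigr),\qquad
S_\theta(x)=\frac{\theta|x|^2}{(1+\theta^2)^2}+O(1+|x|).
\]
Below, $v$ is small, and $c$ and $C$ denote positive constants independent of
$v$ and $k$.

At $\theta=0$, we have $|r-1|\le C|v|^{2/3}$ on the set $|x|\le|v|^{-1/3}$. Off
this set, we use $F(|r-1|)\le r+1$ and the Gaussian tails of $P_v$ and $P_0$.
Together these give $L(P_v,P_0)\le\exp(-c|v|^{-2/3})$, so
$V_k(0)\ge c(\log k)^{-3/2}$.

Now fix $\epsilon>0$ and let $|\theta|\ge\epsilon$. On the set
$|v|^{-1/4}\le|x|\le2|v|^{-1/4}$, which has probability at least
$\exp(-C|v|^{-1/2})$, we have $|r-1|\ge c|v|^{1/2}$. Hence
$L(P_{\theta+v},P_\theta)\ge\exp(-C|v|^{-1/2})$. With \eqref{Eq:discr}, this
gives $V_k(\theta)\le C(\log k)^{-2}$, uniformly over such $\theta$.

The maximisers of $V_k$ therefore tend to $0$. In this analytic model, whose
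Fisher information is positive everywhere, a loss satisfying DPI returns the
estimate $0$ whatever the data.

\end{document}
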